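\documentclass[a4paper,12pt,reqno,oneside]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[textheight=24cm,textwidth=16cm]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\def\E{{\rm E}}
\def\Var{{\rm Var}}
\def\cov{{\rm cov}}
\def\Tr{{\rm Tr}}
\def\dd{{\rm d}}
\def\tr{{\rm t}}
\def\fic{{\rm FIC}}
\def\re{{\rm Re}\,}
\def\pa{{\rm pm}}
\def\true{{\rm true}}
\def\eps{\varepsilon}
\def\hatt{\widehat}
\def\TT{{\mathcal T}}
\def\HH{{\mathcal H}}
\def\NN{\overline{\mathbb N}}

\title[Joint limits at every order]{Parametric or nonparametric, at every order:
joint limits behind the FIC for stationary time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The focused information criterion (FIC) of Hermansen, Hjort and Jullum rests
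on a joint normal limit for a periodogram-based and a model-based estimator,
where the model has fixed dimension. We show that this limit holds
simultaneously for autoregressions of all orders, with no bound on the order
in terms of the sample size. The convergence is uniform over a class of focus
parameters which includes the energy in every frequency band, and it comes
with a uniform expansion of the mean squared error. The series may be
nonlinear and have long memory. For Gaussian series it suffices that the
spectral density is continuous and positive. For densities which are merely
bounded away from zero and infinity the result can fail, and we determine the
critical exponent, in terms of the growth of the associated orthogonal
polynomials. Consequences for FIC selection are also given.
\end{abstract}

\maketitle

\section{Introduction and summary}

The focused information criterion (FIC) of \citet{CH03} ranks candidate
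models by the estimated mean squared error of their estimators of one chosen
quantity. \citet{JH17} let a nonparametric estimator take part in the
comparison, and \citet{HHJ}, hereafter HHJ, carried this over to time series.
Let $y=(Y_1,\ldots,Y_n)^\tr$ come from a zero-mean stationary series with
spectral density $g$, and let
$I_n(\omega)=(2\pi n)^{-1}|\sum_{t\le n}Y_te^{it\omega}|^2$. The focus is
$\mu_\true=\int hg$ for an even function $h$, with integrals taken over
$[-\pi,\pi]$. It can be estimated by $\int hI_n$, or by
$\int hf_{\hatt\theta}$ for a model $f_\theta$ fitted by Whittle's method.
The main result of HHJ, their Proposition 1, is that these two estimators are
jointly asymptotically normal. It concerns Gaussian series with $g$ bounded
away from zero and infinity, one function $h$, and a model of fixed dimension.

The leading candidates in HHJ are autoregressions, and these form an infinite
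list. Write $\hatt f_p$ for the Whittle fit of order $p$, which is the
Yule--Walker fit, and $f_p$ for the least false density of that order. We put
the nonparametric candidate at the end of the list, with $\hatt f_\infty=I_n$
and $f_\infty=g$, and define
\[
\hatt\mu_p(h)=\int h\hatt f_p,\qquad \mu_p(h)=\int hf_p,\qquad
p\in\NN=\{0,1,2,\ldots,\infty\}.
\]
A limit theorem for fixed $p$ says nothing about orders which grow with $n$,
or which are chosen from the data without a fixed cap.

We prove that no cap is needed. Let $h_p$ be the projection of $h$, in
$L^2(f_p^2\,\dd\omega)$, on the trigonometric polynomials of degree at most
$p$, and let $h_\infty=h$. In the simplest case the series is Gaussian, $g$ is
continuous and positive, and $h$ ranges over the functions with supremum and
total variation below a given constant. Then, for every $\eps>0$,
\begin{equation}\label{eq:headline}
\sup_{p\in\NN}\ \sup_h\ \Bigl|\hatt\mu_p(h)-\mu_p(h)-\int h_p\,(I_n-g)\Bigr|
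=O_p(n^{-1+\eps}),
\end{equation}
and $\sqrt n\{\hatt\mu_p(h)-\mu_p(h)\}$ converges to a Gaussian process,
uniformly in $(p,h)$. Orders comparable with $n$, or larger, are included.
Already for $p=1$ the remainder can be of exact order $1/n$. The general
statement, Proposition \ref{prop:main}, allows nonlinear series and a memory
parameter $|d|<1/4$. It also proves, uniformly in $p$ and $h$, the mean
squared error approximation which HHJ motivate from the limit distribution.
Finitely many other smooth models can be added, so that the fixed-dimensional
result is a special case, once a necessary bias condition has been supplied;
see Remark \ref{rem:bias}.

We also find where the phenomenon ends. For Gaussian series under the
assumption of HHJ on $g$, the uniform limit theorem holds if
$\|1/f_p\|_\infty=O(p^\tau)$ for some $\tau<1/2$, and only if
$\|1/f_p\|_\infty=o(p^{1/2})$. There are densities on both sides of this
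threshold.

For $p=\infty$ alone, functional limit theorems go back to \citet{Ib63} and
\citet{Da88}. For models of fixed dimension, long memory and nonlinearity have
been treated by, among others, \citet{GS90} and \citet{KP21}; see
\citet{GT22} for a survey. The closest work on growing orders starts with
\citet{Be74}, who proved asymptotic normality of $\hatt f_p(\omega)$ when
$p^3/n\to0$. \citet{Ji12} gives simultaneous limit theory for the
Yule--Walker coefficients when $p=O(n^\delta)$ with $\delta<1/2$, and
\citet{JK24} study order selection for prediction. We know of no earlier limit
theorem for these estimators which is uniform over all orders.

The difficulty is that $\hatt f_p$ need not be close to $f_p$ when $p$ is
large, so that the delta method is unavailable. Our main tool is a
deterministic inequality, Proposition \ref{prop:det}, which bounds the
linearisation error whether or not the two are close. It combines two
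classical ideas. One is the description of the tangent space of an
autoregression by rational orthonormal functions, used for variance
calculations by \citet{XL04}. The other is one-sided polynomial approximation,
as in the Chebyshev--Markov and Erd\H os--Tur\'an inequalities; see
\citet{Va85}.

Section \ref{sec:approx} proves this inequality and the bounds needed to apply
it. The joint limit theorem is in Section \ref{sec:main}. Section
\ref{sec:spectra} verifies its condition on $g$ for spectra with a continuous
factor, and shows that the exponent $1/2$ is critical. Section
\ref{sec:performance} concerns the FIC itself, and Section
\ref{sec:concluding} gives some concluding remarks.

\section{Estimation and approximations}\label{sec:approx}

Functions of frequency are $2\pi$-periodic, $|\omega|$ is the distance to zero
on the circle, and $z=e^{i\omega}$, $\zeta=e^{i\nu}$. We write $\|\cdot\|_r$
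for the norm of $L^r(\dd\omega)$, $\|X\|_{(q)}=(\E|X|^q)^{1/q}$, and
$\|\cdot\|_F$ for the Frobenius norm. The space of real trigonometric
polynomials of degree at most $p$ is $\TT_p$. Positive constants $c$ and $C$,
and those implicit in $\asymp$, do not depend on $n$, $p$, the frequency or the
focus function.

\subsection{Autoregressive estimation outside the model}

Let $g\ge0$ be even and integrable, with $\int g>0$. Let $\varphi_j$ be the
orthonormal polynomials in $z$ for $g\,\dd\omega$, with positive leading
coefficients, and put $\varphi_p^*(z)=z^p\varphi_p(1/z)$. We use the following
standard facts \citep[Sections 1.5, 1.7 and 2.2]{Si05}. The polynomial
$\varphi_p^*$ has real coefficients and no zeros in the closed unit disc, and
$\varphi_p^*(0)^{-2}$ is the prediction error variance based on $p$ lags. For
every polynomial $A$ of degree at most $p$,
\begin{equation}\label{eq:yw}
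\int\varphi_p^*\,\overline A\,g=\overline{A(0)}/\varphi_p^*(0).
\end{equation}
The density $f_p=1/(2\pi|\varphi_p^*|^2)$ satisfies
\begin{equation}\label{eq:match}
\int tf_p=\int tg\quad\text{for all }t\in\TT_p.
\end{equation}
Finally there is the Christoffel--Darboux formula, valid also off the circle,
\begin{equation}\label{eq:cd}
\sum_{j=0}^p\varphi_j(z)\overline{\varphi_j(\zeta)}
=\frac{\varphi_p^*(z)\overline{\varphi_p^*(\zeta)}
-z\bar\zeta\,\varphi_p(z)\overline{\varphi_p(\zeta)}}{1-z\bar\zeta}.
\end{equation}

Equation \eqref{eq:match} is the first-order condition for minimising the
Whittle contrast $\int(\log f+g/f)$ over positive $f$ with $1/f\in\TT_p$. It
has only one such solution, since two solutions satisfy
$\int(f-\tilde f)^2/(f\tilde f)=\int(f-\tilde f)(1/\tilde f-1/f)=0$. The
estimator $\hatt f_p$ is obtained on replacing $g$ by $I_n$, with
$\hatt f_p=0$ if $y=0$.

Put $\Theta_p=z\varphi_p/\varphi_p^*$. On the circle this has modulus one, and
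we write it as $\exp[i\{\vartheta(\omega)+\omega/2\}]$ with $\vartheta$ smooth
and odd on the real line. Define
\[
N_p=f_p\sum_{j=0}^p1/f_j\ge1,\qquad \Lambda_p=1+\log(\pi\|N_p\|_\infty).
\]
Let $P$ and $\Pi$ be the orthogonal projections in $L^2(\dd\omega)$ on
$M=\{A/\varphi_p^*\colon\deg A\le p\}$ and on $f_p\TT_p$, respectively. The
definition of $h_p$ says that $h_pf_p=\Pi(hf_p)$.

\begin{lemma}\label{lem:kernel}
We have $\vartheta'=N_p-\frac12$, and $P$ and $\Pi$ have kernels
\[
k(\omega,\nu)=\frac{1-\Theta_p(z)\overline{\Theta_p(\zeta)}}{2\pi(1-z\bar\zeta)}
\quad\text{and}\quad
L(\omega,\nu)=\frac{\sin\{\vartheta(\omega)-\vartheta(\nu)\}}
{2\pi\sin\{(\omega-\nu)/2\}}.
\]
For $1<r<\infty$ their norms on $L^r$ are bounded in terms of $r$ alone. Also
$\int|L(\omega,\nu)|\,\dd\nu\le\Lambda_p$, so that $\Pi$ has norm at most
$\Lambda_p$ on $L^1$ and on $L^\infty$. Finally, for $p\ge1$,
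\begin{equation}\label{eq:peak}
\|f_p\|_\infty\le p^2\,\|1/f_p\|_\infty\,\sup_A\Bigl(\int_Af_p\Bigr)^2,
\end{equation}
where $A$ ranges over arcs of length $2/p$.
\end{lemma}

\begin{proof}
By \eqref{eq:match}, the functions $\varphi_j/(\sqrt{2\pi}\varphi_p^*)$,
$j\le p$, are an orthonormal basis of $M$. So \eqref{eq:cd} gives $k$, and
letting $\nu\to\omega$ gives $\vartheta'+\frac12=N_p$. The space $M$ consists
of functions analytic in the closed disc and contains the constants. Hence
$M+\overline M$ is the orthogonal sum of the constants, the mean-zero part of
$M$ and the conjugate of that part. It has dimension $2p+1$ and lies in the
complex span of $f_p\TT_p$, so it equals that span. Therefore
$L=2\,\re k-1/(2\pi)$, which is the stated formula.

The form of $k$ shows that $P=P_+-\Theta_pP_+\overline\Theta_p$, with $P_+$
the Riesz projection. The $L^r$ bounds follow from M.~Riesz's theorem. With
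$x=|\omega-\nu|$ we have $|L|\le\min(1,\|N_p\|_\infty x)/(2x)$, and this
integrates to $\Lambda_p$.

Let $w=1/f_p$ have minimum $w_0$. Bernstein's inequality gives
$|w''|\le p^2\|w\|_\infty$. Hence $w\le2w_0$ within distance
$p^{-1}(w_0/\|w\|_\infty)^{1/2}\le1/p$ of the minimiser. The integral of $f_p$
over that arc is at least $p^{-1}(w_0\|w\|_\infty)^{-1/2}$, which is
\eqref{eq:peak}.
\end{proof}

\subsection{A linear approximation at every order}

The next result makes no assumption on the smoothness of the two spectra, or
on their distance.

\begin{proposition}\label{prop:det}
Let $p$ be finite, let $\hatt g\ge0$ be even and integrable with fit
$\hatt f_p$, and put
\[
\delta_p=\sup\Bigl\{\Bigl|\int t(\hatt g-g)\Bigr|\colon
t\in\TT_p,\ \int|t|f_p\le1\Bigr\}.
\]
Suppose $t^-\le h\le t^+$ with $t^\pm\in\TT_p$, and let
$\ell=\int(t^+-t^-)g$. Then
\begin{equation}\label{eq:l1}
\int|h_p-t^-|f_p\le\Lambda_p\ell
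\end{equation}
and
\begin{equation}\label{eq:det}
\Bigl|\int h(\hatt f_p-f_p)-\int h_p(\hatt g-g)\Bigr|
\le80\,\Lambda_p^4\,\ell\,\min(\delta_p,\delta_p^2).
\end{equation}
If $8\Lambda_p^2\delta_p\le1$, then also $\|f_p/\hatt f_p-1\|_\infty\le1/4$.
\end{proposition}

\begin{proof}
We drop the index $p$ from $f,\hatt f,\Lambda$ and $\delta$. By
\eqref{eq:match}, $\|(h-t^-)f\|_1\le\ell$. Since
$(h_p-t^-)f=\Pi\{(h-t^-)f\}$, Lemma \ref{lem:kernel} gives \eqref{eq:l1}. By
\eqref{eq:match} for both fits, the quantity to be bounded in \eqref{eq:det} is
\[
R=\int(h-h_p)(\hatt f-f).
\]

Suppose first that $8\Lambda^2\delta\le1$. Let $u_0\in f\TT_p$ be defined by
$\int u_0tf=\int t(\hatt g-g)$ for all $t\in\TT_p$. The function
$L(\omega,\cdot)$ is of the form $tf$ with $\int|t|f\le\Lambda$, so
$\|u_0\|_\infty\le\Lambda\delta$. Put $\rho=2\Lambda\delta\le1/(4\Lambda)$.
The continuous map
\[
u\mapsto u_0-\Pi\{u^2/(1-u)\}
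\]
takes $\{u\in f\TT_p\colon\|u\|_\infty\le\rho\}$ into itself, because
$\rho/2+2\Lambda\rho^2\le\rho$. By Brouwer's theorem it has a fixed point $u$,
and then $\Pi\{u/(1-u)\}=u_0$. The positive function $\tilde f=f/(1-u)$ has
its reciprocal in $\TT_p$, and
\[
\int t(\tilde f-f)=\int tf\,\frac u{1-u}=\int tfu_0=\int t(\hatt g-g)
\quad\text{for }t\in\TT_p.
\]
By uniqueness $\tilde f=\hatt f$, which proves the last assertion. Now
$\hatt f-f=fu+fu^2/(1-u)$, and $(h-h_p)f$ is orthogonal to $u$. Hence
\[
|R|\le2\rho^2\|(h-h_p)f\|_1\le2\rho^2(1+\Lambda)\ell\le16\Lambda^3\delta^2\ell.
\]
As $\delta\le1$, this gives \eqref{eq:det}.

Suppose next that $8\Lambda^2\delta>1$. Write
\[
R=\int(h-t^-)\hatt f-\int(h-t^-)f-\int(h_p-t^-)(\hatt g-g).
\]
The first integral lies between $0$ and
$\int(t^+-t^-)\hatt g\le(1+\delta)\ell$, and the second between $0$ and
$\ell$. The third is at most $\Lambda\delta\ell$ in absolute value, by
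\eqref{eq:l1}. Thus
$|R|\le(1+2\Lambda\delta)\ell\le10\Lambda^2\delta\ell\le80\Lambda^4\delta^2\ell$,
and \eqref{eq:det} follows again.
\end{proof}

\subsection{The series and the focus functions}

Let $\Sigma_n(u)$ be the $n\times n$ matrix with entries
$\int\cos\{(j-l)\omega\}u(\omega)\,\dd\omega$, so that $y$ has covariance
matrix $\Sigma_n(g)$. Put
\[
Z_n(u)=\sqrt n\int u\,(I_n-g),\qquad s_p(\omega)=(|\omega|+1/p)^{-2d}.
\]
Our conditions are as follows.
\begin{itemize}
\item[(A1)] $g(\omega)\asymp|\omega|^{-2d}$ for some $|d|<1/4$.
\item[(A2)] For each $m$, the vector $(Z_n(\cos j\omega))_{0\le j\le m}$ of
normalised sample autocovariances has a zero-mean normal limit. For some $q>2$
and all real symmetric $A$,
\[
\|y^\tr Ay-\E\,y^\tr Ay\|_{(q)}\le C\|\Sigma_n(g)^{1/2}A\,\Sigma_n(g)^{1/2}\|_F.
\]
\item[(A3)] $Q_p=\|s_p/f_p\|_\infty\le Cp^\tau$ for some $\tau\ge0$ and all
$p\ge1$.
\end{itemize}
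Proposition \ref{prop:cont} will show that (A3) holds for every $\tau>0$ when
$|\omega|^{2d}g(\omega)$ is continuous and positive. The following lemma,
whose proof uses the coupling method of \citet{Wu05} and \citet{LW10}, deals
with (A2).

\begin{lemma}\label{lem:process}
Let $\xi_t=\Xi(\eta_t,\eta_{t-1},\ldots)$, with i.i.d.\ $\eta_t$, have mean
zero, $2q>4$ finite moments and a spectral density bounded away from zero.
Suppose that $\Delta_j=\|\xi_j-\xi_j'\|_{(2q)}$ is summable, where $\xi_j'$ is
$\xi_j$ with $\eta_0$ replaced by an independent copy. If
$Y_t=\sum_{j\in\mathbb Z}\psi_j\xi_{t-j}$, with $\sum\psi_j^2<\infty$,
satisfies {\rm(A1)}, then it satisfies {\rm(A2)}. In particular, a Gaussian
series satisfying {\rm(A1)} satisfies {\rm(A2)} for every $q$.
\end{lemma}

\begin{proof}
Let $\mathcal P_j=\E(\cdot\mid\eta_j,\eta_{j-1},\ldots)
-\E(\cdot\mid\eta_{j-1},\ldots)$. By Jensen's inequality, the norm of
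$\mathcal P_jX$ is at most that of the change in $X$ when $\eta_j$ is replaced
by a copy. Writing $\xi_t=\sum_{j\ge0}\mathcal P_{t-j}\xi_t$ and using
Burkholder's inequality, we get
$\|\sum c_t\xi_t\|_{(2q)}\le C(\sum c_t^2)^{1/2}$.

Let $A$ be a finite symmetric matrix whose rows have Euclidean norms $r_t$. If
$\tilde\xi$ is $\xi$ with $\eta_j$ replaced, then
$\xi^\tr A\xi-\tilde\xi^\tr A\tilde\xi=(\xi-\tilde\xi)^\tr A(\xi+\tilde\xi)$.
Hence $\|\mathcal P_j(\xi^\tr A\xi)\|_{(q)}\le C\sum_t\Delta_{t-j}r_t$, and the
inequalities of Burkholder and Young bound the centred form by $C\|A\|_F$. By
symmetrisation and truncation,
\begin{equation}\label{eq:bil}
\|(\Psi_1\xi)^\tr\Psi_2\xi-\E(\Psi_1\xi)^\tr\Psi_2\xi\|_{(q)}
\le C\|\Psi_1^\tr\Psi_2\|_F
\end{equation}
for matrices $\Psi_1,\Psi_2$ with $n$ square summable rows. Now $y=\Psi\xi$
with $\Psi\Psi^\tr\le C\Sigma_n(g)$. Taking $\Psi_1=\Psi$ and $\Psi_2=A\Psi$
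gives the inequality in (A2), since $\|S^{1/2}AS^{1/2}\|_F$ is increasing in
$S\ge0$.

For a finite filter, any finite linear combination $X_t$ of the products
$Y_tY_{t+j}$ is, after a time shift, a causal function of the $\eta_t$ with
$\sum_t\|\mathcal P_0X_t\|_{(2)}<\infty$. This implies the central limit
theorem for $X_t$ \citep[Theorem 3]{Wu05}. In general the transfer function of
the filter is in $L^4$, because $g\in L^2$, so its partial sums converge in
$L^4$. For two filters with transfer functions $T_1,T_2$, Parseval's identity
gives
\[
\|\Psi_1^\tr\Psi_2\|_F^2\le\|\Psi_1\Psi_1^\tr\|_F\|\Psi_2\Psi_2^\tr\|_F
\le Cn\|T_1\|_4^2\|T_2\|_4^2.
\]
By \eqref{eq:bil}, truncating the filter far out therefore changes
$n^{-1/2}\sum_{t\le n}(Y_tY_{t+j}-\E\,Y_tY_{t+j})$ arbitrarily little in mean
square, uniformly in $n$. This sum is $Z_n(\cos j\omega)+o_p(1)$, and the
normal limit follows. A Gaussian series has the required form, in distribution,
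with i.i.d.\ normal $\xi_t$.
\end{proof}

For $1/2<\alpha\le1$, let $\HH_\alpha$ consist of the even functions
$h=h^{(1)}+h^{(2)}$ for which the suprema of $|h^{(1)}|$ and $|h^{(2)}|$, the
total variation of $h^{(1)}$ and the $\alpha$-H\"older constant of $h^{(2)}$
are all at most 2. It contains the indicators $\chi_\lambda$ of the bands
$[-\lambda,\lambda]$. Put
\[
a=\min(\alpha,1-2d)>1/2.
\]

We need some elementary bounds. Directly from the definition of $s_p$,
\begin{equation}\label{eq:moderate}
s_m(\omega)\le(1+m|\omega-\nu|)^{2|d|}s_m(\nu),\qquad
(s_l/s_m)^{\pm1}\le(m/l)^{2|d|}\quad\text{for }l\le m.
\end{equation}
Let $F_m(x)=(2\pi m)^{-1}|\sum_{j=1}^me^{ijx}|^2\le Cm(1+m|x|)^{-2}$ be the
Fej\'er kernel. Under (A1), the average of $g^2$ over an arc of length
$2\pi/m$ containing $\nu$ is at most $Cs_m(\nu)^2$. Summing over such arcs and
using \eqref{eq:moderate}, we find
\begin{equation}\label{eq:fejer}
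F_m*(g+s_m)\le Cs_m,\qquad F_m^2*g^2\le Cms_m^2.
\end{equation}

\begin{lemma}\label{lem:bracket}
Assume {\rm(A1)}. For $h\in\HH_\alpha$ and $p\ge1$ there are
$t_p^\pm\in\TT_p$ with
\[
t_p^-\le h\le t_p^+,\qquad \|t_p^\pm\|_\infty\le C,\qquad
\int(t_p^+-t_p^-)(1+g+s_p)\le Cp^{-a}.
\]
This remains true if $h$ is not required to be even.
\end{lemma}

\begin{proof}
Let $K_p\in\TT_p$ be the Jackson kernel $F_m^2/\int F_m^2$, with
$m=\lfloor p/2\rfloor+1$, so that $K_p(x)\le Cp(1+p|x|)^{-4}$. The polynomial
$U_p(x)=\{F_p(x)+F_p(x-\pi/p)\}/p$ satisfies $U_p(x)\asymp(1+p|x|)^{-2}$,
because the numerators of its two terms are $\sin^2(px/2)$ and $\cos^2(px/2)$.
Bound $|h^{(1)}(\omega)-h^{(1)}(\omega-x)|$ by the mass which the variation
measure $|\dd h^{(1)}|$ gives to the closed arc of radius $|x|$ about $\omega$,
and integrate against $K_p(x)$. Together with the H\"older condition this gives
\[
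|h-K_p*h|\le C(U_p*|\dd h^{(1)}|+p^{-\alpha}).
\]
Let $t_p^\pm$ be $K_p*h$ plus or minus the right-hand side. By
\eqref{eq:fejer}, the integral in the lemma is at most
$C\{p^{-1}(1+\|s_p\|_\infty)+p^{-\alpha}\}\le Cp^{-a}$.
\end{proof}

\subsection{The periodogram}

A single random variable controls the periodogram at all resolutions.

\begin{lemma}\label{lem:per}
Assume {\rm(A1)} and {\rm(A2)}, and let $\beta>1/2+1/q$. There are random
variables $B_n$ with $\sup_n\E\,B_n^q<\infty$ such that
\[
|Z_n(t)|\le B_n\,p^\beta\int|t|s_p\quad\text{for all }p\ge1,\ t\in\TT_p.
\]
\end{lemma}

\begin{proof}
If $D=Wy$ for a complex matrix $W$, then (A2) with $A=\re W^*W$ gives
\begin{equation}\label{eq:D}
\Bigl\|\sum_j(|D_j|^2-\E|D_j|^2)\Bigr\|_{(q)}^2
\le C\sum_{j,l}|\E\,D_j\overline{D_l}|^2.
\end{equation}
In particular $\||D_j|^2\|_{(q)}\le C\,\E|D_j|^2$. We first show that, for all
$m$, $n$ and $\omega$,
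\begin{equation}\label{eq:point}
\|F_m*(I_n-g)(\omega)\|_{(q)}\le C(m/n)^{1/2}s_m(\omega).
\end{equation}

Let $m\le n$. Then $F_m*I_n(\omega)=n^{-1}\sum_{j\in\mathbb Z}|D_j|^2$, where
$D_j$ is $(2\pi m)^{-1/2}$ times the sum of $Y_te^{it\omega}$ over
$t\in(j,j+m]\cap[1,n]$. There are $n-m+1$ complete blocks, each with
$\E|D_j|^2=F_m*g(\omega)$. For these, Parseval's identity and \eqref{eq:fejer}
bound the sum on the right of \eqref{eq:D} by
$2\pi n\,(F_m^2*g^2)(\omega)\le Cnms_m(\omega)^2$. There are fewer than $2m$
other nonempty blocks. One of length $l$ has
$\E|D_j|^2=(l/m)F_l*g(\omega)\le Cs_m(\omega)$, by \eqref{eq:moderate} and
\eqref{eq:fejer}. These blocks, and the deficit $(m-1)F_m*g/n$ in the mean,
contribute at most $C(m/n)s_m(\omega)$. This proves \eqref{eq:point} for
$m\le n$.

For $m>n$, use $\|I_n(\nu)\|_{(q)}\le CF_n*g(\nu)\le Cs_n(\nu)$. By
Minkowski's inequality and \eqref{eq:moderate},
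$\|F_m*I_n(\omega)\|_{(q)}\le Cs_n(\omega)\le C(m/n)^{1/2}s_m(\omega)$. With
\eqref{eq:fejer} this completes the proof of \eqref{eq:point}.

The kernel $V_p=2F_{2p}-F_p$ has degree less than $2p$, and $V_p*t=t$ for
$t\in\TT_p$. With $\omega_j=2\pi j/(3p)$ we therefore have exactly
\[
\int t(I_n-g)=\frac{2\pi}{3p}\sum_{j=1}^{3p}t(\omega_j)\,
\{V_p*(I_n-g)\}(\omega_j).
\]
From $|t|\le|V_p|*|t|$ and \eqref{eq:moderate},
\[
\frac1p\sum_j|t(\omega_j)|s_p(\omega_j)
\le C\int|t(\nu)|s_p(\nu)\sum_j(1+p|\omega_j-\nu|)^{2|d|-2}\,\dd\nu
\le C\int|t|s_p.
\]
Thus $|Z_n(t)|\le CX_p\int|t|s_p$, where
$X_p=\sqrt n\max_j|V_p*(I_n-g)(\omega_j)|/s_p(\omega_j)$. By \eqref{eq:point},
$\|X_p\|_{(q)}\le Cp^{1/2+1/q}$. Rounding $p$ up to a power of two, we may
take $B_n=C\sum_{j\ge0}2^{-j\beta}X_{2^j}$.
\end{proof}

\section{Parametric versus nonparametric, at every order}\label{sec:main}

\subsection{The joint limit}

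This is the main result. Weak convergence in spaces $\ell^\infty$ of bounded
functions is understood as in \citet{VW96}, with outer probabilities where
needed.

\begin{proposition}\label{prop:main}
Assume {\rm(A1)--(A3)}, with $\beta_0=1/2+1/q+\tau<a$.

{\rm(i)} For every $\gamma$ with $1<\gamma<a/\beta_0$,
\[
\sup_{p\in\NN}\ \sup_{h\in\HH_\alpha}
\Bigl|\hatt\mu_p(h)-\mu_p(h)-\int h_p(I_n-g)\Bigr|=O_p(n^{-\gamma/2}).
\]

{\rm(ii)} In $\ell^\infty(\NN\times\HH_\alpha)$,
\[
\sqrt n\{\hatt\mu_p(h)-\mu_p(h)\}\to_d Z(h_p),
\]
a tight zero-mean Gaussian process with
$\cov\{Z(u),Z(\tilde u)\}=\lim_n\cov\{Z_n(u),Z_n(\tilde u)\}$. For Gaussian
series this covariance is $4\pi\int u\tilde ug^2$.

{\rm(iii)} If $\hatt p$ is any random order tending to infinity in
probability, then
$\hatt\mu_{\hatt p}(h)-\mu_{\hatt p}(h)=\int h(I_n-g)+o_p(n^{-1/2})$,
uniformly in $h\in\HH_\alpha$.

{\rm(iv)} With $b_p=\mu_p(h)-\mu_\true$ and $v_p=\Var\,Z(h_p)$,
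\[
\E\{\hatt\mu_p(h)-\mu_\true\}^2=b_p^2+v_p/n+o(b_p^2+1/n),
\]
uniformly in $p\in\NN$ and $h\in\HH_\alpha$.
\end{proposition}

\begin{proof}
By (A3), $\|1/f_p\|_\infty$ grows at most polynomially in $p$. By
\eqref{eq:peak} and $\int f_p=\int g$, so does $\|f_p\|_\infty$. Hence
$\Lambda_p\le C\log(2p)$. Choose $\beta>1/2+1/q$ with $\gamma(\beta+\tau)<a$,
and note that $\gamma<2$. For $1\le p<\infty$ we apply Proposition
\ref{prop:det} with $\hatt g=I_n$ and the polynomials of Lemma
\ref{lem:bracket}. Then $\ell\le Cp^{-a}$, and Lemma \ref{lem:per} and (A3)
give
\begin{equation}\label{eq:delta}
\delta_p\le Cn^{-1/2}B_n\,p^{\beta+\tau}.
\end{equation}
Since $\min(\delta,\delta^2)\le\delta^\gamma$, the remainder in (i) is at most
\begin{equation}\label{eq:rem}
C\log^4(2p)\,p^{\gamma(\beta+\tau)-a}B_n^\gamma n^{-\gamma/2}
\le CB_n^\gamma n^{-\gamma/2}.
\end{equation}
For $p=0$ and $p=\infty$ the remainder is zero. This proves (i).

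Next, $|t_{2p}^--t_p^-|\le(t_{2p}^+-t_{2p}^-)+(t_p^+-t_p^-)$, so Lemmas
\ref{lem:bracket} and \ref{lem:per} give
$|Z_n(t_{2p}^--t_p^-)|\le CB_np^{\beta-a}$. For fixed data,
$Z_n(t_m^-)\to Z_n(h)$ as $m\to\infty$, since $I_n$ is bounded. Summing over
$p,2p,4p,\ldots$ yields
\begin{equation}\label{eq:tail0}
|Z_n(h-t_p^-)|\le CB_np^{\beta-a}.
\end{equation}
By \eqref{eq:l1} we also have
$|Z_n(h_p-t_p^-)|\le\sqrt n\,\delta_p\Lambda_p\ell$. Together with
\eqref{eq:delta} this shows that $|Z_n(h_p-h)|\le CB_np^{-c}$, and so
\begin{equation}\label{eq:tail}
\sup_{p\in\NN}\ \sup_{h\in\HH_\alpha}|Z_n(h_p)-Z_n(h_{p\wedge m})|
\le CB_nm^{-c}\quad\text{for all }m\ge1.
\end{equation}
Now (iii) follows from (i) and \eqref{eq:tail}.

For fixed $m$, the functions $h_{p\wedge m}$ form a bounded set of even
elements of $\TT_m$. The process $Z_n(h_{p\wedge m})$ is thus a continuous
linear function of $m+1$ normalised sample autocovariances. By (A2) it
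converges to a Gaussian process $Z^{(m)}$ of finite rank, and all the
$Z^{(m)}$ can be defined from one limiting Gaussian sequence. By
\eqref{eq:tail} and Fatou's lemma, $\E\sup|Z^{(m')}-Z^{(m)}|\le Cm^{-c}$ for
$m'>m$. Hence $Z^{(m)}$ converges in mean, within a separable subspace of
$\ell^\infty$, to a tight zero-mean Gaussian process. Testing against bounded
Lipschitz functions and using \eqref{eq:tail} once more shows that $Z_n(h_p)$
converges weakly to this process. By (i), so does
$\sqrt n(\hatt\mu_p-\mu_p)$.

The variables $Z_n(h_p)$ have bounded $q$th moments, with $q>2$, so their
means and covariances converge. In the Gaussian case the limiting covariance is
$4\pi\int u\tilde ug^2$ for even trigonometric polynomials, by Bartlett's
formula and $g\in L^2$. This extends to $\HH_\alpha$ by \eqref{eq:tail0}, since
the even part of $t_p^-$ tends to $h$ boundedly and in measure. This proves
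(ii).

For (iv), take $\gamma\le q/2$. By \eqref{eq:rem} and \eqref{eq:tail},
\[
\|\sqrt n(\hatt\mu_p-\mu_p)-Z_n(h_{p\wedge m})\|_{(2)}
\le Cn^{(1-\gamma)/2}+Cm^{-c}.
\]
For fixed $m$, the first two moments of $Z_n(h_{p\wedge m})$ converge
uniformly in $p$ and $h$. Hence $\E(\hatt\mu_p-\mu_p)=o(n^{-1/2})$ and
$\E(\hatt\mu_p-\mu_p)^2=v_p/n+o(1/n)$, uniformly. Expand the square and use
$2|b_p|n^{-1/2}\le b_p^2+1/n$.
\end{proof}

\begin{remark}
Suppose that $|\omega|^{2d}g(\omega)$ is continuous and positive, so that
$\tau$ is arbitrarily small by Proposition \ref{prop:cont}. For Gaussian
series, Proposition \ref{prop:main} then holds for all $|d|<1/4$ and
$\alpha>1/2$, with remainder $O_p(n^{-a+\eps})$. This gives
\eqref{eq:headline}. For the series of Lemma \ref{lem:process}, with $d\le0$
and $\alpha=1$, any moment order $2q>4$ suffices.
\end{remark}

\subsection{Further candidates and focus parameters}

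Consider now another candidate $f_\theta$, with $\theta$ in a compact subset of
a Euclidean space. We assume that $f_\theta$ is even and positive, and that it
and its first two derivatives in $\theta$ are jointly continuous. We assume
also that the contrast $(4\pi)^{-1}\int(\log f_\theta+g/f_\theta)$ has a
unique minimiser $\theta_0$, which is interior, with nonsingular Hessian $J$.
Put
\[
c_0=\int h\nabla f_{\theta_0},\qquad
h_\pa=c_0^\tr J^{-1}\nabla f_{\theta_0}/(4\pi f_{\theta_0}^2).
\]
Call a bounded even function $u$ admissible if $\E\,Z_n(u)\to0$. Under the
conditions of Proposition \ref{prop:main}, its proof shows that all members of
$\HH_\alpha$ are admissible.

\begin{proposition}\label{prop:fixed}
Assume {\rm(A1)} and {\rm(A2)}. Take finitely many admissible focus functions
$h$, and finitely many candidates as above for which the components of
$\nabla f_{\theta_0}/f_{\theta_0}^2$ are admissible. Then, jointly, with
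$\hatt\theta$ the Whittle estimator,
\[
\sqrt n\int h(I_n-g)\to_dZ(h),\qquad
\sqrt n\int h(f_{\hatt\theta}-f_{\theta_0})\to_dZ(h_\pa),
\]
with $Z$ Gaussian and covariances as in Proposition \ref{prop:main}. Under the
conditions of that proposition, the convergence is joint with that in its part
{\rm(ii)}.
\end{proposition}

\begin{proof}
Choose $s>2$ with $g\in L^s$, and let $1/r+1/s=1/2$. The Schatten norm of order
$r$ of $\Sigma_n(u)$ is at most $Cn^{1/r}\|u\|_r$ \citep{Av88}, and likewise
for order $s$. By (A2) and H\"older's inequality for Schatten norms,
$\Var\,Z_n(u)\le C\|u\|_r^2$. So $Z_n(u)-\E\,Z_n(u)$ can be approximated in
mean square, uniformly in $n$, by the same expression for trigonometric
polynomials. The argument for Proposition \ref{prop:main}(ii) now gives joint
convergence for any finite set of admissible $u$.

By (A2), positivity of $I_n$ and Weierstrass's theorem,
$\int uI_n\to_p\int ug$ uniformly over compact sets of continuous functions
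$u$. Hence the empirical contrast and its Hessian converge uniformly in
$\theta$, and $\hatt\theta\to_p\theta_0$. Its gradient at $\theta_0$ is
$-(4\pi\sqrt n)^{-1}Z_n(\nabla f_{\theta_0}/f_{\theta_0}^2)$. Taylor expansion
gives $\sqrt n\int h(f_{\hatt\theta}-f_{\theta_0})=Z_n(h_\pa)+o_p(1)$.
\end{proof}

For Gaussian series, the quantities $4\pi\int h^2g^2$, $4\pi\int h_\pa^2g^2$
and $4\pi\int hh_\pa g^2$ are the $v_{\rm np}$, $v_\pa$ and $v_c$ of
Proposition 1 in HHJ. Their Proposition 2, on a continuously differentiable
function $H$ of several linear focus parameters, also extends to all orders.
Indeed, $|b_p|\le Cp^{-a}$ by \eqref{eq:match} and Lemma \ref{lem:bracket}. For
finitely many functions in $\HH_\alpha$, the vectors of least false values,
$p\in\NN$, therefore form a compact set. If $H$ is continuously differentiable
near this set, its first-order Taylor expansion is uniform in $p$.

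\begin{remark}\label{rem:bias}
Since $Z_n(h)-\E\,Z_n(h)$ always has a zero-mean normal limit, admissibility of
$h$ is necessary for the conclusion. It does not follow from boundedness, which
is all that Proposition 1 of HHJ asks of $h$. Take a Gaussian series,
$0<\alpha<1/2$, and
\[
g(\omega)=2+\sum_{j\ge1}j^{-2}\cos(2^j\omega),\qquad
h(\omega)=\sum_{j\ge1}2^{-j\alpha}\cos(2^j\omega).
\]
Then $g$ is continuous and positive and $h$ is $\alpha$-H\"older, but
\[
\E\,Z_n(h)=-\pi\sqrt n\sum_{j\ge1}\min(1,2^j/n)\,2^{-j\alpha}j^{-2}\to-\infty.
\]
This also shows that the bound $1/2$ on $\alpha$ cannot be lowered.
\end{remark}

\section{Which spectra are covered?}\label{sec:spectra}

For $d=0$ we have $Q_p=2\pi\|\varphi_p\|_\infty^2$, and bounding this is
Steklov's problem. It can be unbounded even when $g$ is continuous and
positive; see \citet{ADT16} for the history.

\subsection{Spectra with a continuous factor}

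The second half of the next proof adapts the commutator method of
\citet{DR17} to the projection $P$.

\begin{proposition}\label{prop:cont}
Let $g=g_dg_*$, where $g_d(\omega)=|1-z|^{-2d}$, $|d|<1/4$, and $g_*$ is even,
continuous and positive. Then {\rm(A3)} holds for every $\tau>0$.
\end{proposition}

\begin{proof}
In this proof $\varphi_j$, $\Theta_j$, $N_p$, $M$, $P$ and $k$ refer to $g_d$,
and $f_p^0$ is the fit to $g_d$. We first show that $f_p^0\asymp s_p$. The
partial autocorrelations of $g_d$ are $\rho_j=d/(j-d)$ \citep{Ho81}. The
Levinson--Szeg\H o recursion reads
\[
\frac{f_j^0}{f_{j+1}^0}=\frac{|1-\rho_{j+1}\Theta_j|^2}{1-\rho_{j+1}^2},\qquad
\Theta_{j+1}=z\,\frac{\Theta_j-\rho_{j+1}}{1-\rho_{j+1}\Theta_j},\qquad
\Theta_0=z.
\]
Hence $\log f_p^0=2d\,\re\sum_{j<p}\Theta_j/(j+1)+O(1)$. Let
$m=\min(p,\lceil1/|\omega|\rceil)$. The recursion gives
\[
|\Theta_{j+1}-1|\le|\omega|+\frac{1+|\rho_{j+1}|}{1-|\rho_{j+1}|}\,|\Theta_j-1|,
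\]
so that
$|\Theta_j-1|\le C|\omega|\sum_{l\le j}\{(j+1)/(l+1)\}^{2|d|}\le C(j+1)|\omega|$.
The terms with $j<m$ thus sum to $\log m+O(1)$. Also
$\Theta_{j+1}=z\Theta_j+O(1/j)$, and summation by parts gives
$(z-1)\sum_{m\le j<p}\Theta_j/(j+1)=O(1/m)$. If this sum is nonempty then
$m|\omega|\ge1$, so it is $O(1)$. Thus $f_p^0\asymp m^{2d}\asymp s_p$.

By \eqref{eq:moderate} it follows that $N_p\le Cp$, and hence
$|k(\omega,\nu)|\le C\min(p,|\omega-\nu|^{-1})$. Fix $2<r<\infty$. This kernel
bound gives
\begin{equation}\label{eq:nik}
\|Pu\|_r\le Cp^{1-1/r}\|u\|_1,\qquad\|Pu\|_\infty\le Cp^{1/r}\|u\|_r.
\end{equation}
The weight $w=g_d/f_p^0$ is bounded on $|\omega|\ge1/p$, and its integral over
$|\omega|<1/p$ is at most $C/p$. Use Lemma \ref{lem:kernel} on the first region
and \eqref{eq:nik} on the second. For bounded $u$ and $x\in M$ we get
\begin{equation}\label{eq:emb}
\|P(uwx)\|_r\le C\|u\|_\infty(\|x\|_r+p^{-1/r}\|x\|_\infty)
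\le C_1\|u\|_\infty\|x\|_r,
\end{equation}
where $C_1$ depends only on $r$ and $d$.

Let $\psi$ be the polynomial which plays the role of $\varphi_p^*$ for $g$, and
take $x=\psi/\varphi_p^*\in M$. Then $|x|^2=f_p^0/f_p$. Taking inner products
with the functions $A/\varphi_p^*$, and using \eqref{eq:match} for $g_d$ and
\eqref{eq:yw} for $g$, we find
\[
P(wx)=x,\qquad P(g_*wx)=\varphi_p^*(0)/\psi(0).
\]
The last constant is a ratio of prediction error standard deviations, and is
at most $\|g_*\|_\infty^{1/2}$. Moreover $\int w=2\pi$ and
$\int w|x|^2=2\pi\int|\psi|^2g_d\le C$, so that $\|wx\|_1\le C$.

Choose a Lipschitz function $u\ge\min g_*/2$ with
$C_1\|u-g_*\|_\infty\le\min g_*/4$. Then
\[
ux=P(g_*wx)+P\{(u-g_*)wx\}+(uP-Pu)(wx).
\]
The commutator has kernel $\{u(\omega)-u(\nu)\}k(\omega,\nu)$, which is bounded
uniformly in $p$. By \eqref{eq:emb},
$\frac12\min g_*\,\|x\|_r\le C+\frac14\min g_*\,\|x\|_r$. So $\|x\|_r\le C$,
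and \eqref{eq:nik} gives $Q_p\le C\|x\|_\infty^2\le Cp^{2/r}$. As $r$ is
arbitrary, the proof is complete.
\end{proof}

\subsection{The critical exponent}

Now let the series be Gaussian, with $g$ bounded away from zero and infinity,
as in HHJ. Then $Q_p=\|1/f_p\|_\infty$, and Proposition \ref{prop:main} applies
to $\HH_1$ whenever $Q_p=O(p^\tau)$ with $\tau<1/2$. The exponent cannot be
raised, even if only bands are considered.

\begin{proposition}\label{prop:nec}
For every such series, $\sup_\lambda v_p(\chi_\lambda)\ge cQ_p^2/p$ for all
large $p$, where $v_p(h)=4\pi\int h_p^2g^2$. If
$\sqrt n\{\hatt\mu_p(\chi_\lambda)-\mu_p(\chi_\lambda)\}$ converges weakly to a
tight limit in $\ell^\infty(\mathbb N\times[0,\pi])$, then $Q_p=o(p^{1/2})$.
\end{proposition}

\begin{proof}
The main step is to show that, for large $p$,
\begin{equation}\label{eq:lower}
\sup_\lambda\|(\chi_\lambda)_p\|_\infty\ge cQ_p.
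\end{equation}
It suffices to find an interval $A\subset[0,\pi]$ for which the indicator $h$
of $A\cup(-A)$ has $\|h_p\|_\infty\ge cQ_p$. Let $1/f_p$ attain its maximum at
$\omega\in[0,\pi]$. Replacing $g$ by $g(\pi-\cdot)$ if necessary, we may assume
that $\omega\le\pi/2$.

The sum $\sum_{j\le p}|\varphi_j(z)|^2$ is the maximum of $|T(z)|^2$ over
polynomials $T$ of degree at most $p$ with $\int|T|^2g=1$. Comparison with
constant $g$ shows that it is of order $p$. Hence $\vartheta'\asymp pf_p$. By
\eqref{eq:match} and Lemma \ref{lem:bracket}, the integrals of $f_p$ and $g$
over any arc differ by at most $C/p$. So there is a constant $C_2$ such that
$\vartheta$ increases by at least $\pi$ over every interval of length $C_2/p$.
For a small fixed $\eps>0$, let
\[
A=\{\nu\colon\pi/2-\eps\le\vartheta(\nu)-\vartheta(\omega)\le\pi/2\}
\subset(\omega,\omega+C_2/p].
\]
Then $\int_Af_p\ge c\eps/p$. With $S_\pm=\sin\{(\nu\pm\omega)/2\}$, Lemma
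\ref{lem:kernel} gives
\[
h_p(\omega)=\frac{Q_p}{2\pi}\int_A
\Bigl[\frac{\sin\{\vartheta(\nu)-\vartheta(\omega)\}}{S_-}
+\frac{\sin\{\vartheta(\nu)+\vartheta(\omega)\}}{S_+}\Bigr]f_p(\nu)\,\dd\nu.
\]
Here $0<S_-\le C_2/p$, and the first term in the bracket is at least
$(1-\eps)/S_-$.

Suppose that $\omega<c_2/p$, with $c_2\le1/2$. Bernstein's inequality gives
$1/f_p\ge Q_p/2\ge\pi/\int g$ on $[0,\omega]$. Thus
$0\le\vartheta(\omega)\le Cc_2\le\pi/4$ if $c_2$ is small, and the second term
in the bracket is nonnegative. Suppose instead that $\omega\ge c_2/p$. Then
$S_+-S_-=2\cos(\nu/2)\sin(\omega/2)\ge c/p$, so that $S_-/S_+\le1-2\eps$ if
$\eps$ is small. In both cases the bracket is at least
$\eps/S_-\ge\eps p/C_2$. This proves \eqref{eq:lower}.

By Bernstein's inequality, any $t\in\TT_p$ has $|t|\ge\|t\|_\infty/2$ on an arc
of length $1/p$. So for some $\lambda$ the integral of $(\chi_\lambda)_p^2$
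over such an arc is at least $cQ_p^2/p$. This gives the first assertion.

For finitely many fixed $(p,\lambda)$, Proposition \ref{prop:det} and (A2) give
the normal limit of Proposition \ref{prop:main}(ii) without using (A3). A tight
limit process is therefore Gaussian with that covariance, and its index set is
totally bounded in the standard deviation semimetric
\citep[Example 1.5.10]{VW96}. The functions $(\chi_\lambda)_p$ then form a
totally bounded subset of $L^2$, so their squares are uniformly integrable.
Their integrals over arcs of length $1/p$ tend to zero, and so does $Q_p^2/p$.
\end{proof}

The necessary condition can fail. Power growth in Steklov's problem for weights
bounded above and below is due to \citet{De18}. We need one fixed even weight,
and so give a direct construction. Its last step is the localisation argument
of \citet{ADT16}.

\begin{proposition}\label{prop:example}
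For every $\tau\in(0,1)$ there is an even $g$, bounded away from zero and
infinity, with $Q_p\ge p^\tau$ for infinitely many $p$.
\end{proposition}

\begin{proof}
Fix $\sigma\in(\tau/2,1/2)$ and $\rho\in(\sin\pi\sigma,1)$, and put
\[
S_N=\frac\rho\pi\sum_{0<|j|<N}\Bigl(1-\frac{|j|}N\Bigr)\frac{z^j}j,\qquad
w_N=\re\frac{1+z^{2N}S_N}{1-z^{2N}S_N}.
\]
As $S_N$ is a Fej\'er mean of $i\rho(\pi-\omega)/\pi$, $0<\omega<2\pi$, we have
$|S_N|\le\rho$. So $w_N$ is even and lies between $(1-\rho)/(1+\rho)$ and its
reciprocal. Let $p=2N-1$, and expand $w_N=1+2\,\re\sum_{l\ge1}(z^{2N}S_N)^l$.
Only $l=1$ contributes to the Fourier coefficients of orders $1,\ldots,p$.
After the last $N$ coordinates are reversed, the Toeplitz matrix of size $2N$
of the Fourier coefficients is
\[
T=\begin{pmatrix}I&-\Gamma\\-\Gamma&I\end{pmatrix},\qquad
\Gamma_{jl}=\frac\rho\pi\,\frac{\{1-(j+l+1)/N\}_+}{j+l+1},\quad0\le j,l<N.
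\]
By Hilbert's inequality $\Gamma$ has operator norm at most $\rho$, so
$(I-\Gamma)^{-1}$ exists and has nonnegative entries. If
$Tx=(1,0,\ldots,0)^\tr$, the Yule--Walker equations show that the fit to $w_N$
has $1/f_p(0)=(\sum_jx_j)^2/x_0$. Here $x_0\le1/(1-\rho)$ and $\sum_jx_j=V_0$,
where $V=(I-\Gamma)^{-1}\mathbf 1$.

Let $u_j=(j+1)^{-\sigma}$. We have
$\int_0^\infty s^{-\sigma}(1+s)^{-1}\,\dd s=\pi/\sin\pi\sigma>\pi/\rho$. By
Riemann sum approximation there are $j_0$ and $\eps>0$, not depending on $N$,
such that $(\Gamma u)_j\ge u_j$ for $j_0\le j\le\eps N$. Coordinatewise,
therefore,
$(I-\Gamma)u\le(\eps N)^{-\sigma}\mathbf 1+\mathbf 1_{\{j<j_0\}}$. It follows
that $u\le(\eps N)^{-\sigma}V+R$, where $R$ has Euclidean norm at most
$\sqrt{j_0}/(1-\rho)$. Since $\sum_{j\ge0}(j+1)^{-2\sigma}=\infty$, there is a
fixed $j_1$ with $\max_{j\le j_1}V_j\ge cN^\sigma$ for large $N$. From
$V=\mathbf 1+\Gamma V$ we get $V_0\ge cN^\sigma$. Thus the fit to $w_N$ has
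$1/f_p(0)\ge cp^{2\sigma}$.

Now let $g$ be even, obey the same two bounds as $w_N$, and equal $w_N$ on
$[-\eta,\eta]$. Let $\varphi_j$ belong to $g$, let $\psi$ play the role of
$\varphi_p^*$ for $w_N$, and put $K(z)=\sum_{j\le p}\varphi_j(z)\varphi_j(1)$.
By \eqref{eq:yw},
\[
\psi(1)=\int\psi\overline Kg=K(0)/\psi(0)
+\int_{|\omega|>\eta}\psi\overline K(g-w_N).
\]
By \eqref{eq:cd}, $K(0)=\varphi_p^*(0)\varphi_p^*(1)$, and
$|K|\le C\eta^{-1}|\varphi_p^*(1)||\varphi_p^*|$ for $|\omega|>\eta$. The
Cauchy--Schwarz inequality gives $|\psi(1)|\le C\eta^{-1}|\varphi_p^*(1)|$. So
the fit to $g$ has $1/f_p(0)\ge c\eta^2p^{2\sigma}$.

Start with $g=1$ and $\eta_1=1$. At stage $j$, replace $g$ by $w_{N_j}$ on
$[-\eta_j,\eta_j]$, with $N_j\ge j$ so large that $1/f_p(0)>p^\tau$ for
$p=2N_j-1$. The fit is a continuous function of finitely many Fourier
coefficients. We can therefore choose $\eta_{j+1}<\eta_j/2$ so small that no
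change on $[-\eta_{j+1},\eta_{j+1}]$, within the two bounds, destroys this
inequality. The limiting function is the required $g$.
\end{proof}

\section{Performance of the FIC}\label{sec:performance}

Fix $h\in\HH_\alpha$, and let $\hatt h_p$ be defined as $h_p$ is, with
$\hatt f_p$ in place of $f_p$. In our notation the criterion of HHJ is
\[
\fic_p=\max(0,\hatt b_p^2-\hatt\kappa_p/n)+\hatt v_p/n,
\]
where
\[
\hatt b_p=\hatt\mu_p-\hatt\mu_\infty,\qquad
\hatt v_p=2\pi\int\hatt h_p^2I_n^2,\qquad
\hatt\kappa_p=2\pi\int(h-\hatt h_p)^2I_n^2.
\]
The last quantity estimates $\kappa_p=4\pi\int(h-h_p)^2g^2$. HHJ show that the
nonparametric estimator beats a single correct model with limiting probability
$0.157$. With a growing list of autoregressions this probability can drop to
zero.

\begin{proposition}\label{prop:fic}
Let the series be Gaussian, with $g$ continuous and positive. Let $\hatt p$
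minimise $\fic_p$ over $\{0,\ldots,p_n,\infty\}$, where $p_n\to\infty$ and
$p_n\le n^{1-\eps}$ for some $\eps>0$.

{\rm(i)} Uniformly over these candidates, $\hatt v_p-v_p\to_p0$ and
$\hatt\kappa_p-\kappa_p\to_p0$.

{\rm(ii)} If $g$ is autoregressive of finite order, and $h$ is not almost
everywhere equal to a trigonometric polynomial, then $\hatt p=O_p(1)$. In
particular $\Pr(\hatt p=\infty)\to0$.

{\rm(iii)} If $b_p\ne0$ for all finite $p$, then $\hatt p\to_p\infty$ and
$\sqrt n(\hatt\mu_{\hatt p}-\mu_\true)\to_d{\rm N}(0,v_\infty)$.
\end{proposition}

\begin{proof}
At distinct frequencies in $(0,\pi)$ the periodogram ordinates tend in
distribution to independent exponentials with means given by $g$. Indeed, the
normalised Fourier transforms are Gaussian, their variances converge by
Fej\'er's theorem, and their other second moments are $O(n^{-1}\log n)$ because
$g$ is bounded. Each moment of $I_n(\omega)$ is bounded in $n$ and $\omega$.
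Dominated convergence, applied to the mean and the variance, gives
$\int uI_n^2\to_p2\int ug^2$ for bounded $u$. Also $\|I_n\|_4=O_p(1)$. For
fixed $p$ we have $\|\hatt h_p-h_p\|_\infty\to_p0$, so (i) holds for each fixed
$p\in\NN$.

In \eqref{eq:delta} we may take $\beta+\tau$ arbitrarily close to $1/2$. With
probability tending to one, therefore, $8\Lambda_p^2\delta_p\le1$ for all
$1\le p\le p_n$. On this event $\hatt f_p\asymp f_p$, by Proposition
\ref{prop:det}. The integral of $f_p$ over an arc of length $2/p$ is at most
$C/p$, so \eqref{eq:peak} gives $\|f_p\|_\infty\le CQ_p$. The $L^4$ bound of
Lemma \ref{lem:kernel}, applied to $I_n$, now yields
\[
\|h-\hatt h_p\|_4\le C\|1/\hatt f_p\|_\infty\|(h-t_p^-)\hatt f_p\|_4
\le CQ_p^2p^{-a/4}\le Cp^{-c}.
\]
The same bound holds for $\|h-h_p\|_4$. Thus
$|\hatt v_p-\hatt v_\infty|+\hatt\kappa_p\le C\|I_n\|_4^2p^{-c}$ and
$|v_p-v_\infty|+\kappa_p\le Cp^{-c}$, which proves (i).

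For (ii), let $p$ be at least the true order. Then $f_p=g$ and $b_p=0$, and the
$h_p$ are nested projections in $L^2(g^2\,\dd\omega)$. Hence
$\kappa_p=v_\infty-v_p$ is positive and decreases to zero. The standard normal
variables $W_p=\{Z(h)-Z(h_p)\}/\sqrt{\kappa_p}$ have correlations
$(\kappa_{p'}/\kappa_p)^{1/2}$ for $p'>p$. Jointly for finitely many $p$,
\[
n(\fic_p-\fic_\infty)\to_d\kappa_p\{\max(W_p^2,1)-2\}.
\]
Taking $j$ widely separated orders shows that the probability of $W_p^2\ge2$
for all $p$ is at most $\Pr(\chi_1^2\ge2)^j$, for every $j$. It is therefore
zero. Given $\eta>0$, there are thus $m$ and $c>0$ such that
$\min_{p\le m}n(\fic_p-\fic_\infty)<-c$ with probability at least $1-\eta$, for
large $n$. By (i) there is also an $m'$ such that, with probability tending to
one, $n(\fic_p-\fic_\infty)\ge\hatt v_p-\hatt v_\infty>-c$ for all candidates
$p>m'$. Hence $\limsup_n\Pr(\hatt p>m')\le\eta$.

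In (iii), $n\,\fic_p\to_p\infty$ for each finite $p$, while
$n\,\fic_\infty\to_pv_\infty$. So $\hatt p\to_p\infty$. From
$\fic_{\hatt p}\le\fic_\infty$ and (i) we get
$n\hatt b_{\hatt p}^2\le\hatt\kappa_{\hatt p}+\hatt v_\infty-\hatt v_{\hatt p}
\to_p0$, and the limit follows from Proposition \ref{prop:main}.
\end{proof}

\section{Concluding remarks}\label{sec:concluding}

\subsection{The rate and the memory parameter}

For white noise, $p=1$ and $h=\cos2\omega$, the remainder in
\eqref{eq:headline} is $(\int I_n\cos\omega)^2/\int I_n$, which is of exact
order $1/n$. The exponent there is thus best possible, up to $\eps$. The bound
$d<1/4$ cannot be relaxed either. For $h=1$ every $\hatt\mu_p$ is the sample
variance, which is not $\sqrt n$-consistent for Gaussian series with $d\ge1/4$.

\subsection{The boundary case}

Propositions \ref{prop:main} and \ref{prop:nec} identify the critical exponent
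for $Q_p$. They do not decide the case where $Q_p=o(p^{1/2})$ but no bound
$O(p^\tau)$ with $\tau<1/2$ holds.

\subsection{Estimating the variances}

Proposition \ref{prop:main} needs neither normality nor a bound on the order,
whereas Proposition \ref{prop:fic} uses both, and short memory. For
non-Gaussian series $v_p$ contains a fourth-order cumulant term, which the
estimator $\hatt v_p$ does not capture.

\subsection{Other families and estimators}

The uniformity in the order comes from positivity and from the exact moment
matching \eqref{eq:match}. Least squares and exact likelihood fits do not match
moments exactly, nor do moving average fits. We have not shown that they
satisfy a limit theorem of the same kind.

\end{document}
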